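# A convex hull lower bound for Fisher's exact test at levels up to 1/4, with applications to dependency rule search

Claude

*Autonomous unpublished manuscript*

**Abstract** The search for significant dependency rules depends on lower bounds for Fisher's $p$. The bounds of Hämäläinen's Kingfisher algorithm state that, in certain rectangles and triangles of frequencies, the best $p$-value occurs at a corner. In this paper, we prove the same for every convex polygon with integer vertices, provided that the best value is at most $1/4$. The result concerns the one-sided test with a fixed consequence and holds for all data sizes. The constant $1/4$ cannot be raised above $0.481$. It follows that, in any family of antecedents on $n$ rows, an optimum with $p\le 1/4$ can be found by solving $\mathcal O(n^{2/3})$ linear optimization problems over the family. We also give a pruning bound which is never weaker than those of Kingfisher and is the best possible given the inclusion order of the rows. It can be tested in polynomial time against any threshold up to $1/4$, and on some data it reduces the search exponentially.

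**Keywords** Dependency rule · Fisher's exact test · Lower bound · Convexity · Branch-and-bound

## 1 Introduction

Fisher's exact test is a standard way to judge whether a combination of factors $X$ is associated with an outcome $A$. There are exponentially many combinations, so an exact search has to discard most of them unseen. For this, it needs a lower bound on the $p$-values of a whole family of rules.

Hämäläinen [12] proved three such bounds and built the Kingfisher algorithm on them. The strongest one [12, Theorem 5] says that no specialization of $X\to A$ beats an imaginary rule which keeps all supporting rows and loses all counterexamples. Geometrically, the frequencies of the specializations lie in a rectangle, and the best $p$-value in the rectangle occurs at a corner. This bound is tight when only the rectangle is known. However, the corner is often far from all rules which actually exist.

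For convex measures like $\chi^2$, the rectangle can be replaced by any convex polygon, and the best rule is found at a vertex of the convex hull of all frequency pairs [9, 20, 21]. As far as we know, no such result has been available for Fisher's $p$. It does not follow from the usual approximations, because they do not preserve the order of rules.

In this paper, we prove the convex hull bound for the one-sided Fisher's $p$, for any fixed consequence and all levels up to $1/4$ (Theorem 1). Some restriction on the level is necessary, since the statement is false at level $1/2$. For thresholds up to $1/4$, the theorem has three algorithmic consequences:

- Minimizing Fisher's $p$ over any family of antecedents reduces to $\mathcal O(n^{2/3})$ linear problems over the same family.
- A new pruning bound $lb4$, which is the exact optimum over all disjunctions of specializations, can be tested in polynomial time.
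- If each counterexample of the consequence lacks at most one of the other attributes, any fixed number of best non-redundant rules can be found in polynomial time.

For unrestricted data, the worst-case search time remains exponential.

Section 2 defines the problem and Sect. 3 discusses earlier work. The bounds are stated in Sect. 4, and the algorithm is given and analyzed in Sect. 5. Section 6 concludes. Theorem 1 is proved in Appendix A.

## 2 Problem statement

### 2.1 Dependency rules and Fisher's $p$

The data consist of $n$ rows over a set $R$ of $k$ binary attributes. We identify each row with the set of its true attributes, keeping repeated rows distinct. The largest size of a row is $L$, and $m(\cdot)$ denotes absolute frequency. A set $X\subseteq R$ *covers* the rows which contain it.

We fix a consequence $A=a$, where $a\in\{0,1\}$, so that positive and negative rules are treated together. Rows with $A=a$ are called *positive* and the others *negative*. Their numbers are $n_1\ge1$ and $n_0\ge1$. A set $U$ of $x$ positive and $y$ negative rows is represented by the point $z(U)=(x,y)$ of

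$$\Lambda=\{0,\dots,n_1\}\times\{0,\dots,n_0\}.$$

The one-sided Fisher's $p$-value of this point is

$$p(x,y)=\sum_{i\ge0}\binom{n_1}{x+i}\binom{n_0}{y-i}\Big/\binom{n}{x+y}.$$

If the rows covered by $X\subseteq R\setminus\{A\}$ have the point $(x_X,y_X)$, then $p_F(X\to A=a)=p(x_X,y_X)$.

We have $p(x,y)=1$ when $x=0$ or $y=n_0$. Otherwise, $p(x,y)$ is the probability that the $x$th positive row precedes the $(y+1)$th negative row in a random ordering of all rows. Thus $p$ decreases in $x$ and increases in $y$, strictly so in the range $x\ge1$, $y<n_0$.

### 2.2 Search problem

A rule $X\to A=a$ is *redundant* if some $Y\subsetneq X$ gives an equal or smaller $p_F$. The task is to find the $K$ best non-redundant rules with $p_F\le max_M$, where $max_M$ is a given threshold.

At a node $X$ of the search, let $C\subseteq R\setminus(X\cup\{A\})$ contain the attributes which may still be added. We need a lower bound for $p_F(XQ\to A=a)$ which holds for all $Q\subseteq C$. If it exceeds $max_M$, all these rules can be discarded.

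## 3 Related research

Table 1 lists the earlier bounds in our notation. The first three are from [12]. Bounds like $lb2$ also underlie the multiple testing procedures of Tarone [23] and Terada et al. [24]. The last line applies to $p_F$ an idea of Nijssen et al. [21]: the $y_C$ negative rows which contain all of $X\cup C$ cannot be removed by any specialization. All four bounds follow from the monotonicity of $p$ in each coordinate.

**Table 1** Earlier lower bounds

| Bound | Region containing the specializations | Value |
|---|---|---|
| $lb1$ | $\Lambda$ | $p(n_1,0)$ |
| $lb2$ | $x+y\le m(X)$, where $m(X)\le n_1$ | $p(m(X),0)$ |
| $lb3$ | $[0,x_X]\times[0,y_X]$ | $p(x_X,0)$ |
| $lb3'$ | $[0,x_X]\times[y_C,y_X]$ | $p(x_X,y_C)$ |

Hämäläinen [13] extended the corner bounds to "well-behaving" measures, which are also monotone along certain lines through $(0,0)$ and $(n_1,n_0)$. In statistics, Barnard's "convexity" condition [5] means monotonicity in each coordinate. Neither notion concerns arbitrary polygons.

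For convex measures, the hull of the frequency pairs was exploited by Fukuda et al. [9], Morishita and Sese [20] and Nijssen et al. [21]. Our algorithm explores the hull by the chord method of Eisner and Severance [8], as in [9]. What is new is its correctness for Fisher's $p$. The bound $lb4$ refines two earlier relaxations: optimizing over all subsets of the covered rows [11], and keeping identical rows together [3]. Its linear subproblems are solved by Picard's minimum cut method [22].

On the analytic side, Altham [2] expressed Fisher's $p$ as a comparison of two beta variables. The nearest convexity results that we know vary one parameter of one distribution. Berg and Pedersen [7] proved that the gamma median is convex, and Karp [17] and Askitis [4] proved log-concavity results for the incomplete beta function and its inverse. Our proof borrows two devices. One is to pair the two points where a unimodal function takes the same value, as in work on the gamma median [6]. The shift by $1/3$ which then appears is also familiar from gamma and beta medians [6, 18, 19]. The other is the counting of sign changes under a Laplace transform [16].

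## 4 Pruning the search space

### 4.1 The convex hull bound

The main result says that every sufficiently significant point is the unique worst point of some half-plane.

**Theorem 1** *Let $(x_0,y_0)\in\Lambda$ and $p(x_0,y_0)\le1/4$. Then there is $\lambda>0$ such that every other point $(x,y)\in\Lambda$ with $x-\lambda y\ge x_0-\lambda y_0$ satisfies $p(x,y)<p(x_0,y_0)$.*

*Consequently, for every $S\subseteq\Lambda$ and every $z\in\Lambda$ in the convex hull of $S$,*

$$p(z)\ \ge\ \min\Big\{\frac14,\ \min_{z'\in S}p(z')\Big\}.\tag{1}$$

The first statement is proved in Appendix A. It implies the second, because a closed half-plane containing $z$ also contains a point of $S$.

In the significant range, Fisher's test therefore orders rules exactly as some convex measure does. The following construction is in the manner of Afriat [1].

**Corollary 1** *For all $n_1,n_0$ there is a convex function $M:\mathbb R^2\to\mathbb R$ which is zero at the points of $\Lambda$ with $p>1/4$, and which is a positive, strictly decreasing function of $p$ at the other points of $\Lambda$.*

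*Proof* Start from $M=0$ and process the values $\tau\le1/4$ of $p$ in decreasing order. Choose $c>\max_\Lambda M$. For each $z$ with $p(z)=\tau$, Theorem 1 gives an affine function $\ell_z$ which is zero at $z$ and negative at all other points with $p\ge\tau$. Scale it so that $c+\ell_z\le0$ at those other points. Replace $M$ by the maximum of $M$ and all the functions $c+\ell_z$. Now $M=c$ where $p=\tau$, and $M$ is unchanged where $p>\tau$. □

**Observation 1** Inequality (1) is false if $1/4$ is replaced by a number greater than $0.481$.

*Proof* Let $n_0=j$ and $n_1=100j^2$, and take the equally spaced points $(73j,0)$, $(174j,1)$ and $(275j,2)$. As $j\to\infty$, the number of negative rows among the first $x+y$ has a Poisson limit. The three $p$-values tend to

$$e^{-0.73}=0.4819\ldots,\qquad 2.74\,e^{-1.74}=0.4809\ldots,\qquad 7.53125\,e^{-2.75}=0.4814\ldots,$$

and the middle one is the smallest. □

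### 4.2 A lower bound from the order of the rows

For rows $t,t'$ covered by $X$, write $t\preceq t'$ if $t\cap C\subseteq t'\cap C$. A set $U$ of these rows is an *upper set* if $t\in U$ and $t\preceq t'$ imply $t'\in U$. The upper sets are exactly the unions of the covers of sets $XQ$ with $Q\subseteq C$. We define

$$lb4=\min\{p(z(U)) : U\text{ is an upper set}\}.$$

**Theorem 2** *The bound $lb4$ has the following properties.*

(i) *For all $Q\subseteq C$, we have $lb3\le lb3'\le lb4\le p_F(XQ\to A=a)$.*

(ii) *No valid lower bound which depends only on $n_1$, $n_0$, the relation $\preceq$ and the values of $A$ on the covered rows can exceed $lb4$.*

(iii) *If each negative row covered by $X$ lacks at most one attribute of $C$, then $lb4=p_F(XQ\to A=a)$ for some $Q\subseteq C$.*

*Proof* (i) The cover of $XQ$ is an upper set. Every non-empty upper set has at most $x_X$ positive and at least $y_C$ negative rows, while the empty set has $p=1$. The claim follows by monotonicity.

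(ii) Let $U$ be optimal. Add to $C$ a new attribute $B$ which is true exactly on $U$. This does not change $\preceq$, and $p_F(XB\to A=a)=lb4$.

(iii) If $lb4=1$, use (i). Otherwise an optimal $U$ is non-empty, so it contains all covered rows which lack no attribute of $C$. Let $Q$ consist of the attributes of $C$ lacked by the covered negative rows outside $U$. Then $XQ$ covers none of those rows. Suppose that $t\in U$ lacks some $B\in Q$. There is a covered row $t'\notin U$ with $t'\cap C=C\setminus\{B\}$, and then $t\preceq t'$, a contradiction. Thus $XQ$ covers all of $U$ and no further negative rows, which gives $p_F(XQ\to A=a)\le lb4$. □

The definition of $lb4$ can involve exponentially many sets. Theorem 1 makes it efficiently computable.

## 5 Algorithm

### 5.1 Pseudocode

Let $\mathcal F$ be any non-empty family of row sets. Suppose that $\mathrm{opt}(w_1,w_0)$ returns a member of $\mathcal F$ maximizing $w_1x-w_0y$, for integers $1\le w_1,w_0\le n+1$.

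**Algorithm 5.1** HullSearch($\mathcal F$)

```
1  U1 ← opt(1, n+1);  U2 ← opt(n+1, 1);  store U1 and U2
2  if z(U1) ≠ z(U2) then refine(U1, U2)
3  return the stored set with the smallest p

refine(U1, U2)            // z(U1) = (x1,y1), z(U2) = (x2,y2)
4  w1 ← y2 − y1;  w0 ← x2 − x1
5  U ← opt(w1, w0);  (x,y) ← z(U)
6  if w1·x − w0·y > w1·x1 − w0·y1 then
7      store U;  refine(U1, U);  refine(U, U2)
```

### 5.2 Example

Let $q$ be large and even, and let $R=\{A,B_1,\dots,B_q\}$. For each $i$, the data have two rows which contain every $B_j$ except $B_i$, one with $A$ and one without. Let $max_M=1/(2q^2)$.

The consequences $B_i$ and $\neg B_i$ are discarded at once, because $lb1=1/\binom{2q}{2}>max_M$. For $A$ and $\neg A$, every upper set has $x=y$, so $lb4\ge1/2$ by symmetry. With $lb4$, the whole search therefore ends at the root.

By contrast, $lb3\le2^{-q/2}<max_M$ for every $X\subseteq\{B_1,\dots,B_q\}$ with $|X|\le q/2$. Hence the bounds of [12] keep the consequence $A$ in at least $2^{q-1}$ nodes.

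The bound $lb3'$ also leaves exponentially many nodes. If $X\subseteq\{B_1,\dots,B_{q/2}\}$ and $C$ contains the other half of the $B_j$, then $x_X-y_C\ge q/2$. Hoeffding's inequality for sampling without replacement [14] gives $lb3'\le\exp(-2(q/4)^2/(2q))=e^{-q/16}<max_M$.

### 5.3 Time complexity

**Theorem 3** *Algorithm 5.1 makes $\mathcal O(n^{2/3})$ calls to $\mathrm{opt}$ and evaluations of $p$. If the smallest $p$-value in $\mathcal F$ is at most $1/4$, it returns an optimal member of $\mathcal F$.*

*Proof* Consider the convex hull of $z(\mathcal F)$. Its points which maximize $w_1x-w_0y$ for some positive weights form a chain $\Gamma$, along which both coordinates strictly increase. Line 1 finds the ends of $\Gamma$. By Theorem 1, an optimal point with $p\le1/4$ is the unique maximizer of some $x-\lambda y$ in $z(\mathcal F)$. It is therefore a vertex of $\Gamma$.

The test on line 6 succeeds exactly when $\Gamma$ has a vertex strictly between $z(U_1)$ and $z(U_2)$, and then $z(U)$ also lies strictly between them. Hence all vertices are found. A point inside an edge is stored only if the whole edge lies between $z(U_1)$ and $z(U_2)$, which happens at most once per edge. Thus the number of calls is at most linear in the number of vertices.

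The edges of $\Gamma$ are distinct positive integer vectors whose coordinates sum to at most $n$ in total. At most $n^{2/3}$ of them have coordinate sum above $n^{1/3}$, and at most $n^{2/3}$ have coordinate sum at most $n^{1/3}$. This is Jarník's count [15]. □

**Theorem 4** *One can decide whether $lb4\le1/4$, and if so find an optimal upper set, with $\mathcal O(kn^2+n^{11/3})$ operations and $\mathcal O(n^{2/3})$ evaluations of $p$.*

*Proof* The relation $\preceq$ is computed in $\mathcal O(kn^2)$ steps. Following [22], join a source to each covered positive row with capacity $w_1$, and each covered negative row to a sink with capacity $w_0$. Join $t$ to $t'$ with infinite capacity whenever $t\preceq t'$. The source sides of the finite cuts correspond to the upper sets, and an upper set with point $(x,y)$ gives the capacity $w_1(x_X-x)+w_0y$. So $\mathrm{opt}$ is one minimum cut computation, which takes $\mathcal O(n^3)$ operations [10]. Now apply Theorem 3. □

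For $X=\emptyset$ and $C=R\setminus\{A\}$, this finds the most significant rule $X_1\vee\dots\vee X_j\to A=a$, over all $j$, in polynomial time, whenever its $p$-value is at most $1/4$. For ordinary rules, we get the following.

**Theorem 5** *Let $max_M\le1/4$. Suppose we are given $H\subseteq R\setminus\{A\}$ such that each negative row lacks at most one attribute of $R\setminus(H\cup\{A\})$. Then the $K$ best non-redundant rules with consequence $A=a$ and $p_F\le max_M$ can be found in time $2^{|H|}L^{K-1}(n+k+K)^{\mathcal O(1)}$.*

*Proof* To find the best antecedent inside a set $W\subseteq R\setminus\{A\}$, try all $X\subseteq H\cap W$ with $C=W\setminus H$. For each, use Theorem 4 and the construction in Theorem 2(iii). This takes $2^{|H|}(n+k)^{\mathcal O(1)}$ time and succeeds whenever the optimum is at most $1/4$.

Suppose the $j<K$ best non-redundant antecedents $X_1,\dots,X_j$ are known. Every other non-redundant antecedent belongs to the family $\mathcal G$ of sets which contain no $X_i$. Since $|X_i|\le L$, we can optimize over $\mathcal G$ by trying at most $L^j$ sets $W$, each omitting one attribute from every $X_i$. If the optimum exceeds $max_M$, we stop.

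Otherwise, let $X$ be optimal. As long as some $W=X\setminus\{B\}$ contains an equally good antecedent, replace $X$ by that antecedent. After at most $k^2$ further optimizations, $X$ is an inclusion-minimal optimum of $\mathcal G$. As $\mathcal G$ is closed under subsets, $X$ is non-redundant, and we take $X_{j+1}=X$. □

On dense data, the bound of [12, Theorem 1], which covers all consequences, has the factor $2^{k-1}$. For one consequence and fixed $K$, Theorem 5 replaces it by $2^{|H|}$, at the price of a larger polynomial factor.

Even for $H=\emptyset$, listing the non-dominated points $(x,y)$, as monotonicity alone would suggest, is NP-hard. Given a graph, use its vertices as attributes. Each vertex gives a negative row lacking that vertex, and each edge gives a positive row lacking its two ends. An antecedent with $x\ge\binom j2$ and $y\le j$, where $j\ge2$, exists exactly when the graph has a $j$-clique.

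## 6 Conclusions and future research

We have extended the corner bounds for Fisher's $p$ to all convex polygons with integer vertices, at levels up to $1/4$. In this range, methods which search the convex hull of the frequency pairs are exact for Fisher's test, just as they are for $\chi^2$.

The largest constant for which (1) holds lies between $0.25$ and $0.481$, and its value is open. We have not made experiments. Since $lb4$ costs much more than $lb3$, it remains to be studied at which nodes it pays off in practice.

## Appendix A: Proof of the convex hull bound

We extend $p$ to real arguments and show that, on suitable lines, every stationary point with value below $1/2$ is a strict maximum. We then find a suitable line through the given point.

### A.1 A smooth extension

Let $N_1=n_1+1$, $N_0=n_0+1$ and $\Omega=(0,N_1)\times(0,N_0)$. For $(\alpha,\gamma)\in\Omega$, we always write $\beta=N_1-\alpha$ and $\delta=N_0-\gamma$. Take independent standard gamma variables $G_\alpha,G_\beta,G_\gamma,G_\delta$ with these shapes. Then $Z_{\alpha,\beta}=G_\alpha/(G_\alpha+G_\beta)$ has the distribution $\mathrm{Beta}(\alpha,\beta)$, and similarly for the other pairs. Define

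$$F(\alpha,\gamma)=\Pr(G_\alpha G_\delta<G_\beta G_\gamma)=\Pr(Z_{\alpha,\beta}<Z_{\gamma,\delta})=\Pr(Z_{\alpha,\gamma}<Z_{\beta,\delta}).\tag{2}$$

The function $F$ is smooth, strictly decreasing in $\alpha$ and strictly increasing in $\gamma$. It is invariant under the *reflection* $\alpha\leftrightarrow\delta$, $\beta\leftrightarrow\gamma$, $n_1\leftrightarrow n_0$.

The $j$th smallest of $d$ independent uniform variables has the distribution $\mathrm{Beta}(j,d+1-j)$. Ordering the rows by uniform keys therefore gives Altham's identity

$$p(x,y)=F(x,y+1)\qquad(x\ge1,\ y<n_0).$$

For the same reason, with $Z=Z_{\alpha,\beta}$, we have $F(\alpha,1)=E[(1-Z)^{n_0}]$ and $F(\alpha,2)=F(\alpha,1)+n_0E[Z(1-Z)^{n_0-1}]$. The beta moments give

$$F(\alpha,1)=\prod_{i=N_1}^{n}\Big(1-\frac\alpha i\Big),\qquad F(\alpha,2)=F(\alpha,1)\Big(1+\frac{n_0\alpha}{n-\alpha}\Big).\tag{3}$$

Exchanging the roles of the two beta variables gives

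$$1-F(1,\gamma)=\prod_{i=N_0}^{n}\Big(1-\frac\gamma i\Big),\qquad 1-F(2,\gamma)=\big(1-F(1,\gamma)\big)\Big(1+\frac{n_1\gamma}{n-\gamma}\Big).\tag{4}$$

### A.2 The behaviour of $F$ on lines

For $0<\theta<1$, let

$$D_\theta(u)=\theta\ln\frac\theta u+(1-\theta)\ln\frac{1-\theta}{1-u},\qquad\text{so that}\qquad D_\theta'(u)=\frac{u-\theta}{u(1-u)}.$$

For $r>0$, the equation $D_\theta(u)=r$ has two solutions $u_-(r)<\theta<u_+(r)$. Given $\kappa$, put

$$f_\pm(r)=\Big(\frac{u_\pm}{1-u_\pm}\Big)^{\kappa}\frac1{|u_\pm-\theta|}.$$

**Lemma 1** *If $\kappa\ge\max\{0,(1-2\theta)/3\}$, then $f_-$ is log-convex, and $f_+/f_-$ is non-decreasing with limit $1$ at $r=0$.*

*Proof* Let $\mu=1-2\theta$, $v=\theta(1-\theta)$ and $\omega_\pm=v/|u_\pm-\theta|$. As $r$ grows, $\omega_+$ decreases from $\infty$ to $\theta$, and $\omega_-$ decreases from $\infty$ to $1-\theta$. Since $u(1-u)=v+\mu(u-\theta)-(u-\theta)^2$, we get

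$$v\,\omega_\pm'=-J_\pm(\omega_\pm),\qquad J_\pm(\omega)=\omega(\omega^2\pm\mu\omega-v).$$

Here $J_+>0$ on $(\theta,\infty)$ and $J_->0$ on $(1-\theta,\infty)$. The derivative of $\ln(u_\pm/(1-u_\pm))$ is $\pm\omega_\pm/v$. Therefore

$$r=\int_{\omega_\pm}^\infty\frac{v\,d\omega}{J_\pm(\omega)},\qquad v(\ln f_\pm)'=v-\omega_\pm^2\pm(\kappa-\mu)\omega_\pm.\tag{5}$$

For the minus sign, the derivative of the last expression with respect to $\omega_-$ is $-2\omega_--\kappa+\mu<-1-\kappa<0$. As $\omega_-$ decreases in $r$, the function $f_-$ is log-convex.

Next we show that $\omega_--\omega_+\ge c$, where $c=\min\{\mu,2\mu/3\}$. For $\omega>\theta$,

$$J_+(\omega)-J_-(\omega+c)=\begin{cases}-\mu(\omega^2+\mu\omega-v)&\text{if }\mu\le0,\\ \frac{4}{27}\mu^3+\frac23\mu v&\text{if }\mu\ge0,\end{cases}$$

which is non-negative. If $\omega_-<\omega_++c$, then (5) gives the contradiction

$$r>\int_{\omega_++c}^\infty\frac{v\,d\omega}{J_-(\omega)}\ge\int_{\omega_+}^\infty\frac{v\,d\omega}{J_+(\omega)}=r.$$

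The assumption on $\kappa$ says that $c+\kappa-\mu\ge0$. Hence, by (5),

$$v\big(\ln(f_+/f_-)\big)'=(\omega_++\omega_-)(\omega_--\omega_++\kappa-\mu)\ge0.$$

The limit at $0$ follows from $D_\theta(u)\sim(u-\theta)^2/(2v)$ as $u\to\theta$. □

**Lemma 2** *Under the assumption of Lemma 1, let $0<\tau<1/2$ and $g=(1-\tau)f_--\tau f_+$. Let $w$ be a positive function such that*

$$\phi(\sigma)=\int_0^\infty g(r+\sigma)w(r)\,dr$$

*converges absolutely for almost all $\sigma>0$. Then $\phi$ does not vanish almost everywhere. Moreover, there is $\sigma^*\in[0,\infty]$ such that, almost everywhere, $\phi\ge0$ below $\sigma^*$ and $\phi\le0$ above it.*

*Proof* By Lemma 1, $g/f_-$ is non-increasing and is positive near $0$. If $g\ge0$ everywhere, then $\phi\ge0$, and $\phi>0$ for small $\sigma$.

Otherwise, there is $r_0>0$ with $g\ge0$ on $(0,r_0]$ and $g<0$ on $(r_0,\infty)$. In particular, $\phi<0$ above $r_0$. Fix $h>0$. By log-convexity, $\rho(r)=f_-(r+h)/f_-(r)$ is non-decreasing. Thus, for all $r>0$,

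$$g(r+h)\le\rho(r)g(r)\le\rho(r_0)g(r).$$

The first inequality uses the monotonicity of $g/f_-$, and the second uses the sign of $g$. It follows that $\phi(\sigma+h)\le\rho(r_0)\phi(\sigma)$ whenever both integrals converge. So once $\phi$ is non-positive, it stays non-positive. □

On a *line of slope* $\lambda>0$, the quantities $\alpha-\lambda\gamma$ and $\lambda\delta-\beta$ are constant. We call the line *admissible* if

$$\alpha-\lambda\gamma\ge\max\Big\{0,\frac{1-\lambda}3\Big\}\qquad\text{and}\qquad\lambda\delta-\beta\ge\max\Big\{0,\frac{\lambda-1}3\Big\}.\tag{6}$$

**Lemma 3** *Let $P\in\Omega$ lie on an admissible line. If $F(P)<1/2$ and the derivative of $F$ along the line vanishes at $P$, then $F<F(P)$ at all other points of the line in $\Omega$.*

*Proof* Parametrize the line by $s=\alpha+\gamma$, and let $\tilde s=\beta+\delta=n+2-s$. Put

$$\theta=\frac\lambda{1+\lambda},\qquad\tilde\theta=1-\theta,\qquad\kappa=\frac{\alpha-\lambda\gamma}{1+\lambda},\qquad\tilde\kappa=\frac{\lambda\delta-\beta}{1+\lambda}.$$

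Then $(\alpha,\gamma)=(\theta s+\kappa,\ \tilde\theta s-\kappa)$ and $(\delta,\beta)=(\tilde\theta\tilde s+\tilde\kappa,\ \theta\tilde s-\tilde\kappa)$. By (6), Lemma 1 applies to both $(\theta,\kappa)$ and $(\tilde\theta,\tilde\kappa)$. Let $\tau=F(P)$, and denote the functions belonging to the two pairs by $f_\pm,g$ and $\tilde f_\pm,\tilde g$. They do not depend on $s$.

Let $Z=Z_{\alpha,\gamma}$ and $\tilde Z=Z_{\delta,\beta}$, which are independent. By the last form in (2), $F$ is the probability of the event $\mathcal E=\{Z<1-\tilde Z\}$. Put

$$T=D_\theta(Z),\qquad\tilde T=D_{\tilde\theta}(\tilde Z)=D_\theta(1-\tilde Z).$$

If $T>\tilde T$, then $1-\tilde Z$ lies strictly between $u_-(T)$ and $u_+(T)$, one of which is $Z$. In this case $\mathcal E$ holds exactly when $Z<\theta$. Symmetrically, if $\tilde T>T$, then $\mathcal E$ holds exactly when $\tilde Z<\tilde\theta$.

At $u=u_\pm(r)$, we have

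$$u^{\alpha-1}(1-u)^{\gamma-1}\Big|\frac{du}{dr}\Big|=\big(\theta^\theta\tilde\theta^{\tilde\theta}\big)^se^{-sr}f_\pm(r).$$

So $T$ has the density $b(s)e^{-sr}f_-(r)$ on $\{Z<\theta\}$ and $b(s)e^{-sr}f_+(r)$ on $\{Z>\theta\}$, where $b$ is smooth and positive. Likewise, $\tilde T$ has the densities $\tilde b(s)e^{-\tilde sr}\tilde f_\mp(r)$. Integrating $\mathbf 1_{\mathcal E}-\tau$ according to the value of $T-\tilde T$ gives

$$F-\tau=b(s)\tilde b(s)\int_{-\infty}^\infty e^{-s\sigma}\Phi(\sigma)\,d\sigma,\tag{7}$$

where, for $\sigma>0$,

$$\Phi(\sigma)=\int_0^\infty g(r+\sigma)\,e^{-(n+2)r}(\tilde f_-+\tilde f_+)(r)\,dr,$$

$$\Phi(-\sigma)=e^{-(n+2)\sigma}\int_0^\infty\tilde g(r+\sigma)\,e^{-(n+2)r}(f_-+f_+)(r)\,dr.$$

The function $\Phi$ does not depend on $s$. By Fubini's theorem, these integrals converge absolutely for almost all $\sigma$. The integral (7) converges absolutely on the whole open interval of values $s$ belonging to $\Omega$, so it can be differentiated there.

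By Lemma 2, $\Phi$ does not vanish almost everywhere. There are also $-\infty\le\sigma_1\le0\le\sigma_2\le\infty$ such that, almost everywhere, $\Phi\ge0$ in $(\sigma_1,\sigma_2)$ and $\Phi\le0$ outside. Let $s_0$ belong to $P$, and put $\Psi(\sigma)=e^{-s_0\sigma}\Phi(\sigma)$. Both $F-\tau$ and its derivative vanish at $s_0$, so

$$\int\Psi(\sigma)\,d\sigma=\int\sigma\Psi(\sigma)\,d\sigma=0.\tag{8}$$

Hence $\sigma_1$ and $\sigma_2$ are finite and distinct. Otherwise, $\Psi$ or some $(\sigma-\sigma_i)\Psi$ would have constant sign, contradicting (8).

For $s\ne s_0$, let $\ell$ be the affine function which agrees with $e^{-(s-s_0)\sigma}$ at $\sigma_1$ and $\sigma_2$. By strict convexity, $e^{-(s-s_0)\sigma}-\ell(\sigma)$ is negative between these points and positive outside. By (8), the integral in (7) equals

$$\int\big(e^{-(s-s_0)\sigma}-\ell(\sigma)\big)\Psi(\sigma)\,d\sigma<0.\qquad\square$$

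An interior minimum is a stationary point, so Lemma 3 implies the following.

**Corollary 2** *If a closed segment in $\Omega$ lies on an admissible line and contains a point with $F\le1/4$, then the minimum of $F$ on the segment is attained only at endpoints.*

### A.3 Two comparisons near the corners

The constant $1/4$ comes from the next two lemmas. They compare points on a line through $(0,0)$ and on a line through $(\frac13,\frac13)$, respectively.

**Lemma 4** *If $(2\alpha,2)\in\Omega$ and $F(\alpha,1)\le1/4$, then $F(2\alpha,2)<F(\alpha,1)$.*

*Proof* Write $d=n_0\ge2$. The $d$ numbers $\pi_i=\alpha/(i-\alpha)$, $N_1\le i\le n$, lie in $(0,1)$. Let $\pi\ge\pi_n$ be their mean. By (3) and the arithmetic-geometric mean inequality,

$$(1+\pi)^d\ge\prod_i(1+\pi_i)=\frac1{F(\alpha,1)}\ge4\ge\Big(1+\frac1{d-1}\Big)^d.$$

Thus $(d-1)\pi\ge1$, and $(1-\pi^2)^{d-1}(1+\pi)<e^{\pi-(d-1)\pi^2}\le1$. With $\eta=\pi/(1-\pi)$, this gives $(1+\eta)^{d-1}>(1+\pi)^d\ge4$. Using the mean inequality again,

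$$(1+\eta)^d-1=\eta\sum_{j=0}^{d-1}(1+\eta)^j\ge d\eta(1+\eta)^{(d-1)/2}>2d\eta.$$

Finally, by (3),

$$\frac{F(2\alpha,2)}{F(\alpha,1)}=\Big(1+\frac{2d\pi_n}{1-\pi_n}\Big)\prod_i(1-\pi_i)\le\frac{1+2d\eta}{(1+\eta)^d}<1.\qquad\square$$

**Lemma 5** *Let $\gamma\ge1$ and $\gamma'=(5\gamma-1)/2$. If $(2,\gamma')\in\Omega$ and $F(1,\gamma)\le1/4$, then $F(2,\gamma')<F(1,\gamma)$.*

*Proof* By (4) and Bernoulli's inequality,

$$\frac34\le\prod_{i=N_0}^n\Big(1-\frac1i\Big)^\gamma=\Big(1+\frac{n_1}{n_0}\Big)^{-\gamma}\le\frac1{1+\gamma n_1/n_0}.$$

Hence $n_0\ge3\gamma n_1$, and so $N_0-\gamma'>3\gamma(n_1-1)$. Let $\eta=(\gamma'-\gamma)/(N_0-\gamma')$. Since $\gamma'-\gamma=(3\gamma-1)/2$, we have $(n_1-1)\eta<1/2$. Therefore

$$\frac{1-F(1,\gamma)}{1-F(1,\gamma')}\le(1+\eta)^{n_1}=1+n_1\eta\int_0^1(1+u\eta)^{n_1-1}du\le1+n_1\eta\int_0^1e^{u/2}du<1+\frac32n_1\eta.$$

On the other hand,

$$\frac{n_1\gamma'}{n-\gamma'}=n_1\eta\cdot\frac{\gamma'}{\gamma'-\gamma}\cdot\frac{N_0-\gamma'}{N_0-\gamma'+n_1-1}\ge n_1\eta\cdot\frac{5\gamma-1}{3\gamma-1}\cdot\frac{3\gamma}{3\gamma+1}\ge\frac32n_1\eta,$$

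where the last step is equivalent to $(\gamma-1)^2\ge0$. By (4), the two estimates give $1-F(2,\gamma')>1-F(1,\gamma)$. □

### A.4 Proof of Theorem 1

Since $p(x_0,y_0)<1$, we have $x_0\ge1$ and $y_0<n_0$. If $y_0=0$, take $\lambda=n_1$. The half-plane then contains only the points $(x,0)$ with $x\ge x_0$. If $x_0=n_1$, take $\lambda=1/n_0$. It then contains only the points $(n_1,y)$ with $y\le y_0$. Strict monotonicity settles both cases.

In the remaining case, let $P=(\alpha,\gamma)=(x_0,y_0+1)$. Its four parameters are integers with $\alpha,\delta\ge1$ and $\beta,\gamma\ge2$. In particular, $n_1\ge2$. If both $\alpha\le\gamma$ and $\delta\le\beta$, then $G_\gamma G_\beta$ stochastically dominates $G_\alpha G_\delta$, and $F(P)\ge1/2$. So $\alpha>\gamma$ or $\delta>\beta$. The reflection exchanges these two cases. It maps $(x,y)$ to $(n_0-y,n_1-x)$ and preserves the claim, with $1/\lambda$ in place of $\lambda$. We may therefore assume $\delta>\beta$.

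*Step 1: Reduction to a line.* It suffices to find an admissible line through $P$ on which $F<F(P)$ at every other point of $\Omega$ with an integer first coordinate.

Indeed, let its slope be $\lambda$, and let $(x,y)\in\Lambda$ satisfy $x-\lambda(y+1)\ge\alpha-\lambda\gamma$. By (6), $x>0$. The point $(x,\gamma^*)$ of the line has $\gamma^*\ge y+1$, and (6) gives $\lambda(N_0-\gamma^*)\ge N_1-x>0$. Thus both $(x,\gamma^*)$ and $(x,y+1)$ lie in $\Omega$, and

$$p(x,y)=F(x,y+1)\le F(x,\gamma^*)\le F(P).$$

Equality holds throughout only if $(x,y)=(x_0,y_0)$.

*Step 2: Admissible lines through $P$ exist.* By (6) and $\delta>\beta$, the line through $P$ with slope $\lambda$ is admissible exactly when $\lambda_2\le\lambda\le\lambda_1$, where

$$\lambda_2=\frac\beta\delta<1,\qquad\lambda_1=\begin{cases}\alpha/\gamma&\text{if }\alpha\ge\gamma,\\ (\alpha-\frac13)/(\gamma-\frac13)&\text{if }\alpha<\gamma.\end{cases}$$

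Suppose that $\lambda_1<\lambda_2$. Then $\alpha<\gamma$. The line through $(\frac13,\frac13)$ and $(N_1,N_0)$ has the slope

$$\lambda_0=\frac{\alpha-\frac13+\beta}{\gamma-\frac13+\delta}\in(\lambda_1,\lambda_2).$$

It is admissible, because $\lambda_0<1$. For $1\le j\le n_1$, let $P_j$ be its point with first coordinate $j$. Since $\lambda_0>\lambda_1$, the second coordinate of $P_\alpha$ is below $\gamma$, and so $F(P_\alpha)<1/4$. By Corollary 2, the minimum of $F$ on $[P_1,P_{n_1}]$ is attained at an endpoint, where $F<1/4$.

The second coordinates of $P_1$ and $P_2$ are $\frac13+\frac2{3\lambda_0}>1$ and $\frac13+\frac5{3\lambda_0}$, so Lemma 5 excludes $P_1$. At $P_{n_1}$ and $P_{n_1-1}$, the pair $(\delta,\beta)$ equals $(1/\lambda_0,1)$ and $(2/\lambda_0,2)$, so the reflection of Lemma 4 excludes $P_{n_1}$. This contradiction shows that $\lambda_2\le\lambda_1$.

*Step 3: The case $\alpha=1$.* Take the line through $P$ with slope $\lambda_1$, and now let $P_j$ be its point with first coordinate $j$. By (6), these points lie in $\Omega$ for $1\le j\le n_1$. We have $P_1=P$ and $P_2=(2,(5\gamma-1)/2)$, so $F(P_2)<F(P)$ by Lemma 5. For $j\ge2$, Corollary 2 then shows that the minimum on $[P_1,P_j]$ is attained at $P_j$. Hence $F(P_j)<F(P)$, as Step 1 requires.

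*Step 4: The case $\alpha\ge2$.* On the line through $P$ with slope $\lambda_1$, choose points $P'$ and $P''$ as follows. If $\alpha\ge\gamma$, they are $(\lambda_1,1)$ and $(2\lambda_1,2)$. If $\alpha<\gamma$, they are $(1,\frac13+\frac2{3\lambda_1})$ and $(2,\frac13+\frac5{3\lambda_1})$, where $\lambda_1<1$.

In both cases, $P''$ lies on $(P',P]$. The minimum of $F$ on $[P',P]$ is at most $1/4$, so by Lemma 4 or Lemma 5 it is not attained at $P'$. By Corollary 2, it is attained at $P$. Therefore

$$\lambda_1\,\partial_\alpha F(P)+\partial_\gamma F(P)\le0.$$

On the line through $P$ with slope $\lambda_2$, consider the segment from $P$ to the point with $(\delta,\beta)=(1/\lambda_2,1)$. It contains the point with $(\delta,\beta)=(2/\lambda_2,2)$. By the reflection of Lemma 4 and Corollary 2, its minimum is also attained at $P$. This segment leaves $P$ in the direction of increasing $\alpha$, so

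$$\lambda_2\,\partial_\alpha F(P)+\partial_\gamma F(P)\ge0.$$

Hence $\lambda\,\partial_\alpha F(P)+\partial_\gamma F(P)=0$ for some $\lambda\in[\lambda_2,\lambda_1]$. The line through $P$ with this slope is admissible, and by Lemma 3, $F<F(P)$ at all its other points in $\Omega$. Step 1 completes the proof. □
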